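# Sorting Is Optimal for Feature Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature sparse PCA (FSPCA) asks for $m$ orthonormal components that share $k$ of the $d$ features and explain as much variance as possible. The simplest method sorts the diagonal of the covariance, or of its best rank-$m$ approximation. We prove that its worst-case approximation ratio is the best possible in polynomial time, including the constant. The optimal ratio is exactly $m/k$ in terms of sparsity, $m/\mathrm{rank}$ in terms of rank, and $\delta/\min\{1,\delta+G_1\}$ in terms of $\delta=k/d$ and the eigenvalue decay $G_1$. We also settle the dependence on the condition number, and show that the known sparsity requirement for Zipf-like spectra is necessary. The lower bounds hold if 3SAT has no $2^{O(N^{4/5})}$-time algorithm. They also hold under the Small-Set Expansion Hypothesis.

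## 1 Introduction

Let $\mathbf A\succeq 0$ be the covariance of $d$ features. FSPCA selects $k$ features so that the $m$ leading principal components of the selection explain the most variance [1, 2]. Tian, Nie and Li [1] observed that this NP-hard problem is easy when $\mathrm{rank}(\mathbf A)\le m$: their algorithm GO keeps the $k$ largest diagonal entries and is exact. For general $\mathbf A$, they run GO on the best rank-$m$ approximation $\mathbf A_m$ and obtain the ratio $1-dG_1/k$, where
$$G_1=\frac{\lambda_{m+1}+\dots+\lambda_{2m}}{\lambda_1+\dots+\lambda_m}.$$
They then refine the output by an ascent method, IPU, for which they prove the same ratio.

Three questions remain. (1) What can be achieved once the rank exceeds $m$? (2) Can IPU, semidefinite programming, or any other efficient method guarantee more than sorting? (3) Is the factor $d/k$ in the spectral bound necessary? It makes the bound vacuous unless $k$ is large.

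This paper answers all three by determining the following approximation thresholds.

| Class | Instances | Optimal polynomial-time ratio | Attained by |
|---|---|---|---|
| I | $m/k\ge\rho$ | $\rho$ | GO on $\mathbf A$ |
| II | $m/\mathrm{rank}(\mathbf A)\ge\rho$ | $\rho$ | GO on $\mathbf A$ |
| III | $k/d\ge\delta$ and $G_1\le\gamma$ | $\delta/\min\{1,\delta+\gamma\}$ | GO on $\mathbf A_m$ |
| IV | $\lambda_1\le\kappa\lambda_d$ | $1/\kappa$ | either |

*Table 1. The parameters $\rho,\delta\in(0,1)$, $\gamma>0$ and $\kappa>1$ are arbitrary fixed rationals.*

For example, when $k=2m$, sorting explains at least half of the optimal variance, and no efficient algorithm can guarantee $50.1\%$.

**Contributions.**

1. We prove the lower bounds in Table 1 (Theorem 5.2). To our knowledge, these are the first exact approximation thresholds for FSPCA. The bound for Class I holds even for algorithms that may use any constant multiple of $k$ features.
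2. We show that the sparsity required in [1] for Zipf-like spectra is optimal up to a constant (Corollary 5.4). Under a stronger assumption on 3SAT, the threshold $m/k$ also holds for rapidly growing $k/m$ (Corollary 5.5).
3. We give deterministic constructions that turn a bipartite graph into a covariance, with control over the leading eigenvalue sums of all its relevant principal submatrices (Section 4).

**Notations.** The eigenvalues of $\mathbf A$ are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=0$ for $i>d$. We write $\mathbf A[S]$ for the principal submatrix on $S$, and $\mathbf J_n$ for the $n\times n$ all-ones matrix. A correlation matrix is positive semidefinite with unit diagonal. Projectors are orthogonal. For symmetric $\mathbf M$, let
$$F_m(\mathbf M)=\max\{\mathrm{Tr}(\mathbf \Pi\mathbf M):\mathbf \Pi\text{ a projector of rank at most }m\}.$$
If $\mathbf M\succeq0$, this is the sum of the $m$ largest eigenvalues. The function $F_m$ is monotone and subadditive, and $F_m(\mathbf M)\le\sqrt m\|\mathbf M\|_F$. Also, $F_m(\mathbf X\mathbf X^\top)^{1/2}=F_m(\mathbf X^\top\mathbf X)^{1/2}$ is a norm of $\mathbf X$ that is at most $\|\mathbf X\|_F$.

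## 2 Prior Work

**Sparse Principal Components.** For $m=1$, Chan, Papailiopoulos and Rubinstein [3] give a $d^{-1/3}$-approximation. They prove NP-hardness for some constant ratio, and hardness for every constant ratio under the Small-Set Expansion Hypothesis. This is the closest earlier lower bound, but it does not match the guarantee of an algorithm. It also says nothing about Classes I and II, where $m=1$ forces bounded sparsity or bounded rank. Guarantees based on eigenvalue decay appear in [4].

**Sparse Principal Subspace.** Del Pia [5] solves FSPCA in polynomial time for fixed rank. Dey, Molinaro and Wang [6] study convex relaxations. Li and Xie [7] obtain the ratios $m/k$, $k/(md)$ and $1/\sqrt{mk}$. Their tightness examples concern particular algorithms, whereas our bounds concern all polynomial-time algorithms.

**Related Reductions.** Hardt and Moitra [8] encode graphs by sparse vectors to prove hardness of robust subspace recovery from small-set expansion. Chen [9] proves hardness for dispersers under the same hypothesis. Our reduction from 3SAT uses birthday repetition [10], in the spirit of the lower bounds for Densest $k$-Subgraph in [11, 12]. We also use the argument of the leftover hash lemma [13] and DeVore's incoherent vectors [14].

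## 3 Problem Setup

Given a nonzero rational matrix $\mathbf A\succeq0$ and integers $1\le m\le k\le d$, the problem is
$$\mathrm{OPT}=\max_{\mathbf W^\top\mathbf W=\mathbf I_m,\ \|\mathbf W\|_{2,0}\le k}\mathrm{Tr}(\mathbf W^\top\mathbf A\mathbf W)=\max_{|S|=k}F_m(\mathbf A[S]),$$
where $\|\mathbf W\|_{2,0}$ counts nonzero rows. An algorithm has *ratio* $\alpha$ on a class if, on each instance of the class, it returns a feasible $\mathbf W$ of value at least $\alpha\cdot\mathrm{OPT}$.

On input $\mathbf B$, the algorithm GO takes the set $S$ of the $k$ largest diagonal entries and returns $m$ leading eigenvectors of $\mathbf B[S]$. In its guarantees we ignore the arbitrarily small error of numerical eigendecomposition.

Our lower bounds need only one of the following assumptions.

**Assumption A.** For some $a>3/4$, 3SAT on formulas of length $N$ cannot be decided in time $2^{O(N^a)}$.

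**Assumption B.** $\mathrm P\ne\mathrm{NP}$, and the Small-Set Expansion Hypothesis [15, 16] holds. That is, for every $\eta>0$ there is $\mu>0$ for which the following cases are NP-hard to distinguish in a regular graph: some set containing a $\mu$ fraction of the vertices has edge expansion at most $\eta$, or every such set has edge expansion at least $1-\eta$.

**Remark 3.1.** The Satisfiability Hypothesis asserts the lower bound of Assumption A for every $a<1$. It is unaffected by the slightly subexponential algorithms recently announced against the Exponential Time Hypothesis; see [17].

## 4 Reduction Strategies

We first establish hardness of one graph problem, and then convert its instances into three kinds of covariance. Throughout, $1/\varepsilon$ is an integer greater than $1$. All proofs are in the appendix.

### 4.1 A Gap Problem on Bipartite Graphs

**Definition 4.1 ($\mathrm{Gap}(\varepsilon)$).** The input is a simple bipartite graph on $U\cup V$ in which every $u\in U$ has degree $D\ge 1$, and an integer $1\le K\le|U|$. Let $e(S,H)$ count the edges between $S\subseteq U$ and $H\subseteq V$. The task is to distinguish two cases.

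- **Yes:** there are $S_*$ and $H_*$ with $|S_*|=K$, $|H_*|\le\varepsilon|V|$ and $e(S_*,H_*)\ge(1-\varepsilon)DK$.
- **No:** $e(S,H)\le(|H|/|V|+\varepsilon)DK$ for all $S$ of size $K$ and all $H$.

In the No case the graph is a randomness extractor: the edges leaving any $K$ vertices of $U$ are spread almost uniformly over $V$.

**Theorem 4.2.** *Under Assumption A or B, there is no fixed $\varepsilon$ for which $\mathrm{Gap}(\varepsilon)$ is solvable in polynomial time.*

### 4.2 From Graphs to Covariances

Each lemma below takes an instance of $\mathrm{Gap}(\varepsilon)$ and produces a rational matrix. The running time is deterministic and polynomial in the instance size and $1/\varepsilon$.

**Lemma 4.3 (Nearly isotropic features).** *One can construct integers $1/\varepsilon\le r\le k\le d$ and the Gram matrix of unit vectors $\mathbf x_1,\dots,\mathbf x_d\in\mathbb R^r$ with the following properties.*

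- ***Yes:*** *there are a set $S$ of size $k$ and a projector $\mathbf \Pi$ of rank at most $\varepsilon r$ with $\sum_{a\in S}\|\mathbf \Pi\mathbf x_a\|^2\ge(1-\varepsilon)k$.*
- ***No:*** *for every projector $\mathbf \Pi$ and every $\tau\in[0,1]^d$ with $\sum_a\tau_a\le k$,*
$$\sum_a\tau_a\|\mathbf \Pi\mathbf x_a\|^2\le\Big(\frac{\mathrm{rank}\,\mathbf \Pi}{r}+2\varepsilon\Big)k.$$

**Lemma 4.4 (Nearly uncorrelated features).** *One can construct a $d\times d$ correlation matrix $\mathbf A$ and an integer $1/\varepsilon\le k\le d$ with the following properties.*

- ***Yes:*** *some $S$ of size $k$ has $F_m(\mathbf A[S])\ge(1-\varepsilon)k$ for all $m\ge\sqrt\varepsilon\,k$.*
- ***No:*** *$F_m(\mathbf A[S])\le m+17\varepsilon^{1/4}|S|$ whenever $m\le k\le|S|$.*

**Lemma 4.5 (A hidden sparse subspace).** *One can construct a $d_0\times d_0$ projector $\mathbf Q$ and an integer $m$, where $\varepsilon^{-2}\le m\le\min\{\mathrm{rank}\,\mathbf Q,\ \varepsilon d_0\}$, with the following properties.*

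- ***Yes:*** *some $T_*$ with $|T_*|\le\varepsilon d_0$ has $F_m(\mathbf Q[T_*])\ge(1-\varepsilon)m$.*
- ***No:*** *$F_m(\mathbf Q[T])\le(|T|/d_0+2\varepsilon)m$ for all $T$.*

**Remark 4.6.** Every correlation matrix has $m\le\mathrm{OPT}\le k$. By Lemma 4.4, it is hard to tell which of these two trivial bounds is nearly attained.

## 5 Theoretical Justification

### 5.1 Approximation Guarantee

The positive half of Table 1 is elementary. For Class III it is a slight sharpening of the argument in [1].

**Proposition 5.1.** *On each class in Table 1, the indicated call to GO has the stated ratio.*

### 5.2 Optimality Guarantee

The main result is the matching lower bound.

**Theorem 5.2.** *Suppose Assumption A or B holds. On each class in Table 1, and for every choice of its parameters, no polynomial-time algorithm has a constant ratio larger than the stated one.*

*For Classes I and II this holds already on correlation matrices. For Class I it holds even if the algorithm may use $Ck$ features, for any constant $C\ge 1$, while being compared with the optimum for $k$ features.*

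**Remark 5.3.** Class II shows how exact solvability at rank $m$ degrades: at rank $cm$, the optimal ratio is $1/c$ for every $c>1$. Class III shows that, as $\gamma\to0$, the least achievable loss is $(1+o(1))\gamma/\delta$. Thus the bound $dG_1/k$ of [1] is optimal to first order, including its coefficient. Taking $\gamma=1$ removes the spectral condition and gives the threshold $k/d$.

Call an instance *Zipf-like with exponent $t$* if $\lambda_i=ci^{-t}$ for $i\le2m$ and some $c>0$. For such instances, [1] obtains relative loss $1/w$ once $k\ge wd/m^{t-1}$. This requirement is necessary up to a constant. We take $t$ to be an integer so that the matrices are rational.

**Corollary 5.4 (Zipf-like spectra).** *Fix integers $t\ge2$ and $w\ge1$, and consider Zipf-like instances with exponent $t$ and $k\ge wd/m^{t-1}$. GO on $\mathbf A_m$ has ratio $1-1/w$. Under Assumption A or B, no polynomial-time algorithm has ratio $1-2^{-t-4}/w$.*

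**Corollary 5.5 (Growing $k/m$).** *Assume the Satisfiability Hypothesis, and fix $\zeta\in(0,1)$ and $c>1$. No polynomial-time algorithm has ratio $c\,m/k$ on correlation matrices with $k/m\ge2^{(\log d)^{1-\zeta}}$.*

## 6 Discussion

### 6.1 On the Number of Components

The hard instances have $m\to\infty$, and for Classes I and II this is unavoidable. If $m$ is fixed, Class I is solved by enumeration and Class II by [5]. For $m=1$ and arbitrary $k$, the ratio $1/\sqrt k$ is achievable [3, 7], which is far better than $m/k$. The optimality of sorting is therefore a property of principal subspaces that a single component does not reveal.

### 6.2 On the Scope of the Bounds

Theorem 5.2 covers polynomially many iterations of IPU from any efficiently computed initialization. It is a worst-case statement, so it is consistent with the empirical gains reported in [1].

We do not derive the thresholds from $\mathrm P\neq\mathrm{NP}$ alone. We also do not determine the optimal ratio on intersections of the four classes, or in terms of the second decay parameter $G_2$ of [1].

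## 7 Conclusion

We determined the best polynomial-time approximation ratio for FSPCA in terms of sparsity, rank, eigenvalue decay and conditioning. In each case it is attained by sorting a diagonal. Better guarantees must use information about the covariance beyond the parameters that define each class.

# Appendix

We use the standard polynomial-size families of 2-wise and 4-wise independent uniform functions whose range size is a power of two. They are obtained by truncating the values of polynomials of degree at most $1$ or $3$ over a field of characteristic two. Members of a family are counted with multiplicity.

## A Proof of Theorem 4.2

### A.1 A weaker gap suffices

In the problem $\mathrm{Weak}(\eta)$, each $u\in U$ has a list of $D_0$ elements of $V$, with repetitions allowed. Positive integers $K\le|U|$ and $M\le|V|$ are also given. Let $P(u,H)$ be the fraction of the list of $u$ that lies in $H$, and put $P(S,H)=\sum_{u\in S}P(u,H)$. The two cases are:

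- **Yes:** $P(S_*,V\setminus H_*)\le\eta K$ for some $S_*$ and $H_*$ with $|S_*|=K$ and $|H_*|\le M$.
- **No:** $P(S,H)\le\eta K$ whenever $|S|=K$ and $|H|\le M/\eta$.

**Lemma A.1.** *For $\eta=\varepsilon^3/16$, $\mathrm{Weak}(\eta)$ reduces to $\mathrm{Gap}(\varepsilon)$ in time polynomial in the instance size and $1/\varepsilon$.*

*Proof.* Repeat some entries of each list once, so that $D_0$ becomes a power of two. Each $P(u,H)$ at most doubles, so both cases now hold with $2\eta K$ in place of $\eta K$.

Next replace every $u$ by the same number of copies, and multiply $K$ by that number, so that $K\ge M/\eta$. This preserves the Yes case. It also preserves the No case, because a vector in $[0,1]^U$ with sum $K$ is a convex combination of indicators of $K$-sets.

Choosing list positions pairwise independently gives a family $\mathcal G$ of maps $g:U\to V$. The values $g(u)$ are pairwise independent and have laws $P(u,\cdot)$. Let $b$ be the power of two in $[M/\varepsilon,2M/\varepsilon)$, and let $\mathcal H$ be a pairwise independent family of maps $V\to[b]$. Put $V'=\mathcal G\times\mathcal H\times[b]$, and join $u$ to $(g,h,h(g(u)))$ for every $g$ and $h$. The resulting graph is simple, and $D=|\mathcal G||\mathcal H|$.

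In the Yes case, the set $\{(g,h,z):z\in h(H_*)\}$ has density at most $M/b\le\varepsilon$ in $V'$. It receives at least a $1-2\eta\ge1-\varepsilon$ fraction of the edges of $S_*$.

In the No case, fix $S$ of size $K$ and let $\nu(v)=P(S,\{v\})/K$. Call $v$ *light* if $\nu(v)\le\eta/M$. At most $M/\eta$ elements are not light, so their total $\nu$-mass is at most $2\eta$. Define
$$\nu_g(v)=\tfrac1K\,|\{u\in S:g(u)=v\}|$$
for light $v$, and $\nu_g(v)=0$ otherwise. Pairwise independence gives
$$\mathbb E_g\|\nu_g\|_2^2\le\frac1K+\sum_{v\text{ light}}\nu(v)^2\le\frac{2\eta}M.$$
For fixed $g$ and $z$, the variable $\nu_g(h^{-1}(z))$ has mean at most $1/b$ and variance at most $\|\nu_g\|_2^2/b$. Hence, for every $H'\subseteq V'$,
$$\begin{aligned}\frac{e(S,H')}{DK}&\le2\eta+\mathbb E_{g,h}\sum_{z:(g,h,z)\in H'}\nu_g(h^{-1}(z))\\&\le2\eta+\frac{|H'|}{|V'|}+\sqrt b\;\mathbb E_g\|\nu_g\|_2\\&\le2\eta+\frac{|H'|}{|V'|}+\sqrt{4\eta/\varepsilon}\ \le\ \frac{|H'|}{|V'|}+\varepsilon.\qquad\square\end{aligned}$$

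### A.2 Hardness under Assumption B

Apply the hypothesis with $\eta^3/8$ in place of $\eta$. Let $U=V$ be the vertex set, use the neighbor lists, and put $K=M=\mu|V|$. We may assume $K\ge2$. In the Yes case, take both $S_*$ and $H_*$ to be the non-expanding set.

In the No case, let $|S|=K$, $|H|\le K/\eta$ and $T=S\cup H$. Then $K\le|T|\le2K/\eta$. A random $K$-subset $T'$ of $T$ contains any given pair of its vertices with probability at least $K(K-1)/|T|^2\ge\eta^2/8$. Therefore
$$P(S,H)\le P(T,T)\le\frac8{\eta^2}\,\mathbb E\,P(T',T')\le\eta K.$$
Together with Lemma A.1, this proves Theorem 4.2 under Assumption B.

### A.3 Hardness under Assumption A

Dinur [18] gives a PCP for 3SAT with $\log_2(N\,\mathrm{polylog}\,N)$ random bits, $O(1)$ queries, perfect completeness and soundness $1/2$. The graph construction of [19] turns it into the following statement.

**Fact A.2.** *There are a constant $q$ and a polynomial-time map from formulas of length $N$ to pairs $(G,n)$, where $N\le n\le N\,\mathrm{polylog}\,N$ and $G$ is a graph on a set $L$ of at most $qn$ vertices. If the formula is satisfiable, $G$ has an independent set of size $n$. Otherwise, all its independent sets have size at most $n/2$.*

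For $1\le\ell\le n$, let $U$ be the set of words $x\in L^\ell$ in which no two entries are adjacent in $G$. We first show that, in the unsatisfiable case, no distribution on $L$ assigns large probability to many of these words.

**Lemma A.3.** *There is $c=c(q)>0$ with the following property. Suppose the formula is unsatisfiable, $p$ is a distribution on $L$, and $\beta\ge0$. Then at most*
$$3\sqrt\ell\;n^\ell\exp(\beta\ell-c\ell^2/n)$$
*words $x\in U$ satisfy $\prod_i\big(np(x_i)\big)\ge e^{-\beta\ell}$.*

*Proof.* Put $c_1=(20q)^{-2}$, $c=c_1^2/32$ and $L_0=\{y:p(y)\ge c_1/n\}$.

Suppose first that $|L_0|\le3n/4$. By Cauchy–Schwarz,
$$\sum_{y\in L}\sqrt{np(y)}\le\sqrt{n|L_0|}+qn\sqrt{c_1}\le0.92\,n.$$
Each counted word has $\prod_i\sqrt{np(x_i)}\ge e^{-\beta\ell/2}$. So there are at most $e^{\beta\ell/2}(0.92n)^\ell$ of them. This is within the claimed bound, since $\ell\le n$ and $c\le0.08$.

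Now suppose that $|L_0|>3n/4$. The vertices missed by a maximal matching of $G[L_0]$ are independent, so this matching has at least $n/8$ edges. Draw a $\mathrm{Poisson}(\ell)$ number of independent samples from $p$. Distinct vertices are hit independently, and each vertex of $L_0$ is hit with probability at least $1-e^{-c_1\ell/n}\ge c_1\ell/(2n)$. The probability that no matching edge has both ends hit is therefore at most
$$\exp\Big(-\frac n8\Big(\frac{c_1\ell}{2n}\Big)^2\Big)=e^{-c\ell^2/n}.$$
The number of samples equals $\ell$ with probability at least $1/(3\sqrt\ell)$. Thus $p^{\otimes\ell}(U)\le3\sqrt\ell\,e^{-c\ell^2/n}$. Each counted word has probability at least $n^{-\ell}e^{-\beta\ell}$, and the bound follows. $\square$

**Lemma A.4.** *Fix $\xi\in(0,1/4)$. Let $N$ be sufficiently large, and let $\eta\in(0,1)$ satisfy $\omega:=\ln(2/\eta)\le n^{1-4\xi}/\ln^5n$. Then 3SAT on formulas of length $N$ reduces to $\mathrm{Weak}(\eta)$ in time $\exp(O(n^{1-\xi}\ln n))$.*

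*Proof.* Set
$$\ell=\lceil n^{1-\xi}\rceil,\qquad s=\lceil n^{1-2\xi}/\ln^2n\rceil,\qquad V=L^s,\qquad K=n^\ell,\qquad M=n^s.$$
The list of $x\in U$ consists of the words $(x_{i_1},\dots,x_{i_s})$ for all $(i_1,\dots,i_s)\in[\ell]^s$. Thus $P(x,\cdot)=\mu_x^{\otimes s}$, where $\mu_x$ is the empirical distribution of the entries of $x$. The construction takes the stated time.

If $I$ is an independent set of size $n$, then $S_*=I^\ell$ and $H_*=I^s$ witness the Yes case. In particular, if $|U|<K$ or $|V|<M$, we can reject the formula at once.

Suppose the formula is unsatisfiable, and fix a nonempty $H\subseteq L^s$ with $|H|\le n^s/\eta$. Call $x\in U$ *captured* if $P(x,H)\ge\eta/2$. It suffices to show that at most $\eta K/2$ words are captured, since then $P(S,H)\le\eta K$ for every $K$-set $S$.

*Step 1: $H$ defines a small family of distributions.* Let $\pi$ be a proper prefix of a word of $H$, possibly empty. Let $p^0_\pi$ be the law of the next symbol of a uniform word of $H$, conditioned on the prefix $\pi$. Put
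$$p_\pi=(1-1/n)\,p_\pi^0+(1/n)\,\mathrm{Unif}(L).$$
For every other word $\pi$ of length less than $s$, put $p_\pi=\mathrm{Unif}(L)$. This gives at most $s|H|+1$ distinct distributions. All values $\ln(np_\pi(y))$ lie in $[-\ln(qn),\ln n]$, an interval of length $R=\ln(qn^2)$. For $y\in H$, the chain rule and $s\le n/2$ give
$$\prod_{j=1}^s np_{y_{<j}}(y_j)\ge\frac{(1-1/n)^s\,n^s}{|H|}\ge\frac\eta2.\tag{A.1}$$

*Step 2: each captured word is likely under one of these distributions.* Put $\theta=(4/R)\sqrt{\omega/s}$, which is at most $1$ for large $n$. Let
$$\varphi_\pi(x)=\mathbb E_{y\sim\mu_x}\big(np_\pi(y)\big)^\theta.$$
If $x$ is captured, then successive conditioning and (A.1) give
$$\Big(\max_\pi\varphi_\pi(x)\Big)^s\ge\mathbb E_{y\sim\mu_x^{\otimes s}}\prod_{j=1}^s\big(np_{y_{<j}}(y_j)\big)^\theta\ge(\eta/2)^{1+\theta}\ge e^{-2\omega}.$$
Hoeffding's lemma states that $\ln\mathbb Ee^{\theta Z}\le\theta\,\mathbb EZ+\theta^2R^2/8$ when $Z$ lies in an interval of length $R$. For a maximizing $\pi$, it yields
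$$\frac1\ell\sum_{i=1}^\ell\ln\big(np_\pi(x_i)\big)\ge-\frac{2\omega}{\theta s}-\frac{\theta R^2}8=-\beta,\qquad\text{where }\beta=R\sqrt{\omega/s}.$$

*Step 3: counting.* By Lemma A.3, the number of captured words is at most
$$(s|H|+1)\cdot3\sqrt\ell\cdot K\exp(\beta\ell-c\ell^2/n).$$
Here $\ell^2/n\ge n^{1-2\xi}$. Each of $\ln(s|H|+1)$, $\ln\ell$, $\beta\ell$ and $\omega$ is $o(n^{1-2\xi})$. For large $n$ the count is therefore at most $Ke^{-\omega}=\eta K/2$. $\square$

To finish, fix $\varepsilon$ and choose $\xi\in(0,1/4)$ with $1-\xi<a$. By Lemmas A.4 and A.1, a polynomial-time algorithm for $\mathrm{Gap}(\varepsilon)$ would decide 3SAT in time $\exp(N^{1-\xi}\,\mathrm{polylog}\,N)\le2^{O(N^a)}$. This contradicts Assumption A. $\square$

## B Proofs of the Covariance Constructions

The No case of $\mathrm{Gap}(\varepsilon)$ extends to weights. If $\alpha\in[0,1]^U$ has $\sum_u\alpha_u\le K$ and $f\in[0,1]^V$, then
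$$\sum_{u\sim v}\alpha_uf_v\le\Big(\frac1{|V|}\sum_vf_v+\varepsilon\Big)DK.\tag{B.1}$$
Indeed, $\alpha$ is dominated by a convex combination of indicators of $K$-sets, and $f$ is a convex combination of indicators.

By (B.1), two operations preserve both cases of $\mathrm{Gap}(\varepsilon)$. *Cloning $V$* replaces each $v$ by $b$ copies and $D$ by $bD$. *Cloning $U$* replaces each $u$ by $b$ copies and $K$ by $bK$.

The next lemma reduces optimization over arbitrary subspaces to (B.1). Its error bound does not depend on the number of columns, so cloning the columns makes the error negligible.

**Lemma B.1 (Sign lift).** *Let $\mathbf C\in\{0,1\}^{I\times J}$, and let $\Sigma$ be a 4-wise independent family in $\{\pm1\}^J$. Define $\mathbf X$, with rows indexed by $I\times\Sigma$, by $X_{(i,\sigma),j}=C_{ij}\sigma_j$. For $\tau\in[0,1]^{I\times\Sigma}$, put $\bar\tau_i=\mathbb E_\sigma\tau_{i,\sigma}$. Then*
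$$\frac1{|\Sigma|}\mathbf X^\top\mathrm{diag}(\tau)\mathbf X=\mathrm{diag}(\mathbf C^\top\bar\tau)+\mathbf E,\qquad\|\mathbf E\|_F\le2|I|.$$
*If $\tau_{i,\sigma}$ does not depend on $\sigma$, then $\mathbf E=0$. Moreover, $|\Sigma|\ge|J|$.*

*Proof.* The diagonal is as stated. The off-diagonal part is $\mathbf E=\sum_i\mathbf E^{(i)}$, where
$$E^{(i)}_{jj'}=C_{ij}C_{ij'}\,\mathbb E_\sigma[\tau_{i,\sigma}\sigma_j\sigma_{j'}]\qquad(j\ne j').$$
The functions $\sigma_j\sigma_{j'}$ with $j<j'$ are orthonormal on $\Sigma$ and have mean zero. Bessel's inequality gives $\|\mathbf E^{(i)}\|_F^2\le2\,\mathbb E_\sigma\tau_{i,\sigma}^2\le2$, and summing the norms over $i$ gives the bound. Mean zero gives the second claim. The last claim holds because the $|J|$ functions $\sigma_j$ are orthonormal on $\Sigma$. $\square$

### B.1 Proof of Lemma 4.3

Clone $V$ by the factor $4|U|^2|V|/\varepsilon^2$. Afterwards $r:=|V|$ satisfies $r\ge1/\varepsilon$ and $2|U|\sqrt r\le\varepsilon DK$.

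Apply Lemma B.1 to the $U\times V$ adjacency matrix. Let the $\mathbf x_a$ be the rows of $\mathbf X/\sqrt D$. They are unit vectors with a rational Gram matrix. Put $d=|U||\Sigma|$ and $k=K|\Sigma|$, so that $r\le k\le d$.

In the Yes case, take $S=S_*\times\Sigma$, and let $\mathbf \Pi$ project onto the coordinates in $H_*$. Then
$$\sum_{a\in S}\|\mathbf \Pi\mathbf x_a\|^2=|\Sigma|\,e(S_*,H_*)/D\ge(1-\varepsilon)k.$$

In the No case, we have $\sum_u\bar\tau_u\le K$. The numbers $f_v=\Pi_{vv}$ lie in $[0,1]$ and sum to $\mathrm{rank}\,\mathbf \Pi$. Using (B.1) and $\|\mathbf \Pi\|_F\le\sqrt r$,
$$\sum_a\tau_a\|\mathbf \Pi\mathbf x_a\|^2=\frac{|\Sigma|}D\Big(\sum_{u\sim v}\bar\tau_uf_v+\mathrm{Tr}(\mathbf \Pi\mathbf E)\Big)\le\Big(\frac{\mathrm{rank}\,\mathbf \Pi}r+\varepsilon\Big)k+\frac{2|\Sigma||U|\sqrt r}D.$$
The last term is at most $\varepsilon k$. $\square$

### B.2 Proof of Lemma 4.4

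Take the vectors of Lemma 4.3, and rename its parameters $d,k$ as $d_0,k_0$. Choose a prime $p\in[d_0/\varepsilon,2d_0/\varepsilon]$. Consider the normalized indicators of the graphs of polynomials of degree at most two over $\mathbb F_p$. These are $p^3$ unit vectors in $\mathbb R^{p^2}$, and distinct ones have inner product in $\{0,1/p,2/p\}$.

Put $b=\lceil\sqrt\varepsilon\,rp^2/k_0\rceil$. Since $r\le k_0$, we have $b\le p^2$ and hence $bd_0\le p^3$. So we can assign distinct vectors $\mathbf y_{a,i}$ from this family to all pairs $(a,i)\in[d_0]\times[b]$.

Let $\mathbf A$ be the Gram matrix of the unit vectors $\mathbf x_a\otimes\mathbf y_{a,i}$, and put $k=bk_0$. Since $\sqrt\varepsilon\,rp^2\ge k_0$,
$$\sqrt\varepsilon\,rp^2\le k\le2\sqrt\varepsilon\,rp^2.\tag{B.2}$$

In the Yes case, take all $b$ copies of the $k_0$ indices given by Lemma 4.3, and the projector $\mathbf \Pi\otimes\mathbf I$. Its rank is at most $\varepsilon rp^2\le\sqrt\varepsilon\,k$. The squared projections of the chosen vectors sum to at least $(1-\varepsilon)k$.

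In the No case, let $|S|=k'\ge k\ge m$, and put $\mathbf M=\sum_{(a,i)\in S}\mathbf x_a\mathbf x_a^\top$. The weights $\tau_a=(k_0/k')\,|\{i:(a,i)\in S\}|$ lie in $[0,1]$ and sum to $k_0$. Lemma 4.3 therefore gives, for every projector $\mathbf \Pi$,
$$\mathrm{Tr}(\mathbf \Pi\mathbf M)\le k'\,\mathrm{rank}(\mathbf \Pi)/r+2\varepsilon k'.$$
Let $\mathbf \Pi$ project onto the eigenvectors of $\mathbf M$ with eigenvalue above $2k'/r$. The first term on the right is then at most half of the left side. Hence $\mathrm{Tr}(\mathbf \Pi\mathbf M)\le4\varepsilon k'$.

For $(a,i)\in S$, let $\mathbf Z_1$ have rows $((\mathbf I-\mathbf \Pi)\mathbf x_a)\otimes\mathbf y_{a,i}$, and let $\mathbf Z_2$ have rows $(\mathbf \Pi\mathbf x_a)\otimes\mathbf y_{a,i}$. Then
$$\mathbf A[S]=(\mathbf Z_1+\mathbf Z_2)(\mathbf Z_1+\mathbf Z_2)^\top,\qquad\|\mathbf Z_2\|_F^2\le4\varepsilon k'.$$
The diagonal entries of $\mathbf Z_1\mathbf Z_1^\top$ are at most $1$. The squares of its off-diagonal entries sum to at most
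$$\frac4{p^2}\big\|(\mathbf I-\mathbf \Pi)\mathbf M(\mathbf I-\mathbf \Pi)\big\|_F^2\le\frac4{p^2}\cdot\frac{2k'}r\cdot k',$$
because the matrix inside the norm is positive semidefinite, with eigenvalues at most $2k'/r$ and trace at most $k'$. By subadditivity, (B.2) and $m\le k$,
$$F_m(\mathbf Z_1\mathbf Z_1^\top)\le m+k'\sqrt{\frac{8m}{rp^2}}\le m+4\varepsilon^{1/4}k'\le5k'.$$
The triangle inequality now gives
$$F_m(\mathbf A[S])\le\Big(\sqrt{m+4\varepsilon^{1/4}k'}+2\sqrt{\varepsilon k'}\Big)^2\le m+\big(4\varepsilon^{1/4}+4\sqrt{5\varepsilon}+4\varepsilon\big)k'\le m+17\varepsilon^{1/4}k'.\quad\square$$

### B.3 Proof of Lemma 4.5

Clone $V$ so that $|V|\ge1/\varepsilon$, and then clone $U$ so that $\sqrt K\ge2|V|/\varepsilon$. Apply Lemma B.1 to the $V\times U$ adjacency matrix. Taking $\tau\equiv1$ gives $\mathbf X^\top\mathbf X=D|\Sigma|\,\mathbf I$. Hence
$$\mathbf Q=\mathbf X\mathbf X^\top/(D|\Sigma|)$$
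is a projector of rank $|U|$ and order $d_0=|V||\Sigma|$. Put $m=K$. Then $\varepsilon^{-2}\le m\le|U|\le|\Sigma|\le\varepsilon d_0$.

If $\tau$ is the indicator of $T$, Lemma B.1 gives
$$F_m(\mathbf Q[T])=\frac1D\,F_m\big(\mathrm{diag}(\mathbf C^\top\bar\tau)+\mathbf E\big).$$

In the Yes case, take $T_*=H_*\times\Sigma$, so that $\mathbf E=0$. Projecting onto the coordinates in $S_*$ gives the value $e(S_*,H_*)/D\ge(1-\varepsilon)m$.

In the No case, let $\mathbf \Pi$ be a projector of rank at most $m$. Apply (B.1) with $\alpha_u=\Pi_{uu}$ and $f=\bar\tau$, whose average is $|T|/d_0$. The diagonal term contributes at most $(|T|/d_0+\varepsilon)m$. The error term contributes at most $2|V|\sqrt m/D\le\varepsilon m$. $\square$

## C Proofs of the Approximation and Optimality Guarantees

### C.1 Proof of Proposition 5.1

Let $S$ be the set chosen by GO on $\mathbf A$. It maximizes the trace, so $\mathrm{OPT}\le\mathrm{Tr}\,\mathbf A[S]$. In Classes I and II, the matrix $\mathbf A[S]$ has at most $m/\rho$ nonzero eigenvalues. Hence $F_m(\mathbf A[S])\ge\rho\,\mathrm{Tr}\,\mathbf A[S]\ge\rho\,\mathrm{OPT}$.

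For Class III, put $\Lambda=F_m(\mathbf A)$ and $v=\max_{|S|=k}\mathrm{Tr}\,\mathbf A_m[S]$. Averaging gives $v\ge\delta\Lambda$. Since $\mathbf A\succeq\mathbf A_m$ and $\mathrm{rank}\,\mathbf A_m\le m$, GO on $\mathbf A_m$ has value at least $v$. On the other hand, $\mathrm{OPT}\le\Lambda$ and
$$\mathrm{OPT}\le v+F_m(\mathbf A-\mathbf A_m)\le v+\gamma\Lambda.$$
The ratio is therefore at least $\max\{\delta,\ \delta/(\delta+\gamma)\}$, as claimed.

In Class IV, every feasible value lies in $[m\lambda_d,m\lambda_1]$. $\square$

### C.2 Proof of Theorem 5.2

For each class we map $\mathrm{Gap}(\varepsilon)$ into the class, with a lower bound on $\mathrm{OPT}$ in the Yes case and an upper bound in the No case. As $\varepsilon\to0$, the quotient of the second bound by the first tends to the ratio in Table 1. An algorithm with a larger constant ratio would thus decide $\mathrm{Gap}(\varepsilon)$ for a small fixed $\varepsilon$, contradicting Theorem 4.2.

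**Class I.** Use Lemma 4.4 with $\sqrt\varepsilon\le\rho$, and put $m=\lceil\rho k\rceil\le(\rho+\varepsilon)k$. In the Yes case, $\mathrm{OPT}\ge(1-\varepsilon)k$. In the No case, every solution on at most $Ck$ features has value at most $(\rho+\varepsilon+17C\varepsilon^{1/4})k$. Here a support smaller than $k$ is first enlarged to size $k$.

**Class II.** Use Lemma 4.3 with $\varepsilon\le\rho$, and put $m=\lceil\rho r\rceil\le(\rho+\varepsilon)r$. Then $m\le k$, and the Gram matrix has rank at most $r\le m/\rho$. In the Yes case, $\mathrm{OPT}\ge(1-\varepsilon)k$. In the No case, $\mathrm{OPT}\le(\rho+3\varepsilon)k$.

**Class III.** We may assume $\gamma\le1-\delta$, since increasing $\gamma$ further enlarges the class without changing the stated ratio. Take $\mathbf Q,d_0,m$ from Lemma 4.5 with $\varepsilon<\delta$. Put $k=\lceil\delta d_0/(1-\delta)\rceil$, $d=k+d_0$, and
$$\mathbf A=\frac\delta k\,\mathbf J_k\ \oplus\ \Big(\frac{1-\delta-\gamma+2\varepsilon}{d_0}\,\mathbf J_{d_0}+\frac\gamma m\,\mathbf Q\Big).$$
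Then $k/d\ge\delta$ and $m\le\varepsilon d_0\le k$.

We check that $G_1\le\gamma$. The matrix $\mathbf A$ is $(\gamma/m)(0\oplus\mathbf Q)$ plus a matrix of rank two. So $\lambda_i\le\gamma/m$ for $i\ge3$, and the numerator of $G_1$ is at most $\gamma$. For the denominator, take the normalized all-ones vector of each block. Add $m-2$ orthonormal vectors in the range of $0\oplus\mathbf Q$ that are orthogonal to both. This gives
$$F_m(\mathbf A)\ge(1-\gamma+2\varepsilon)+\gamma(1-2/m)\ge1.$$

In the Yes case, select $T_*$ in the second block and $k-|T_*|$ indices in the first. Note that $|T_*|\le\varepsilon d_0\le\varepsilon k/\delta$. Use one component in the first block and $m-1$ in the second. Since $F_{m-1}(\mathbf Q[T_*])\ge F_m(\mathbf Q[T_*])-1\ge(1-2\varepsilon)m$,
$$\mathrm{OPT}\ge\delta\Big(1-\frac{|T_*|}k\Big)+\gamma(1-2\varepsilon)\ge\delta+\gamma-3\varepsilon.$$

In the No case, let a $k$-set $S$ have $j$ indices in the second block. Subadditivity and Lemma 4.5 give
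$$\begin{aligned}F_m(\mathbf A[S])&\le\delta\Big(1-\frac jk\Big)+(1-\delta-\gamma+2\varepsilon)\frac j{d_0}+\gamma\Big(\frac j{d_0}+2\varepsilon\Big)\\&\le\delta+\frac jk\Big(\frac{(1-\delta)k}{d_0}-\delta\Big)+4\varepsilon\ \le\ \delta+5\varepsilon.\end{aligned}$$
The last step uses $(1-\delta)k/d_0\le\delta+1/d_0\le\delta+\varepsilon$.

**Class IV.** Use Lemma 4.5, and put $\mathbf A=\mathbf I+(\kappa-1)\mathbf Q$ and $k=\lceil\varepsilon d_0\rceil$. Then $m\le k\le2\varepsilon d_0$, and the spectrum of $\mathbf A$ lies in $[1,\kappa]$. Every $k$-set $S$ has $F_m(\mathbf A[S])=m+(\kappa-1)F_m(\mathbf Q[S])$. In the Yes case, a $k$-set containing $T_*$ gives $\mathrm{OPT}\ge(1-\varepsilon)\kappa m$. In the No case, $\mathrm{OPT}\le(1+4\varepsilon\kappa)m$. $\square$

## D Proofs of the Corollaries

### D.1 Proof of Corollary 5.4

We have $G_1\le m\cdot m^{-t}$, so $dG_1/k\le1/w$. The argument of Proposition 5.1 then gives the positive statement.

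For the lower bound, take $\mathbf Q,d_0,m$ from Lemma 4.5 with $\varepsilon^{-3/2}\ge4w$. Put $k=\lceil\sqrt\varepsilon\,d_0\rceil$, so that $m\le k\le\min\{d_0,\ 2\sqrt\varepsilon\,d_0\}$. Let $d_1$ be the power of two with
$$\frac{km^{t-1}}{4w}<d_1\le\frac{km^{t-1}}{2w}.$$
Since $m\ge\varepsilon^{-2}$, we have $d_1\ge d_0\ge2m$. Let $\mathbf h_1,\dots,\mathbf h_{2m}$ be distinct columns of a Hadamard matrix of order $d_1$, scaled to unit length. Define
$$\mathbf A=\sum_{i=1}^{2m}i^{-t}\mathbf h_i\mathbf h_i^\top\ \oplus\ (2m)^{-t}\mathbf Q.$$
Then $\lambda_i=i^{-t}$ for $i\le2m$, and $d=d_1+d_0\le km^{t-1}/w$. So the instance belongs to the class.

Put $z=\sum_{i\le2m}i^{-t}\in[1,2]$, $v_1=kz/d_1$ and $v_2=m(2m)^{-t}$. Then $v_1\le2^{t+3}w\,v_2$.

In the No case, bound the contribution of the first block by its trace and that of the second by Lemma 4.5. This gives $\mathrm{OPT}\le v_1+4\sqrt\varepsilon\,v_2$.

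In the Yes case, select $T_*$ and $k-|T_*|\ge(1-\sqrt\varepsilon)k$ indices of the first block. Use $j=1/\varepsilon\le\varepsilon m$ components in the first block. The first $j$ terms of that block form a matrix of rank $j$, whose diagonal entries are at least $(z-\varepsilon)/d_1$ because $\sum_{i>j}i^{-t}\le1/j$. These components therefore contribute at least $(1-\sqrt\varepsilon)(1-\varepsilon)v_1$. The other $m-j$ components, placed on $T_*$, contribute at least $(1-2\varepsilon)v_2$. Hence $\mathrm{OPT}\ge(1-2\sqrt\varepsilon)(v_1+v_2)$.

The quotient of the two bounds is at most
$$\frac1{1-2\sqrt\varepsilon}\Big(1-\frac1{1+2^{t+3}w}+4\sqrt\varepsilon\Big).$$
For small $\varepsilon$ this is less than $1-2^{-t-4}/w$, and Theorem 4.2 applies. $\square$

### D.2 Proof of Corollary 5.5

Put $\xi=\zeta/6$ and $\varepsilon=2^{-\lceil n^{1-5\xi}\rceil}$. For large $n$, the value $\eta=\varepsilon^3/16$ satisfies the hypothesis of Lemma A.4. Compose Lemmas A.4, A.1 and 4.4, and set $m=\lceil\varepsilon^{1/8}k\rceil\le2\varepsilon^{1/8}k$.

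The construction takes time $\exp(O(n^{1-\xi}\ln n))$. For large $n$ we thus have $\log d\le n$, and
$$\log_2(k/m)\ge\tfrac18n^{1-5\xi}-1\ge n^{1-6\xi}\ge(\log d)^{1-\zeta}.$$

On a satisfiable formula, an algorithm with ratio $cm/k$ returns a value of at least $c(1-\varepsilon)m$. On an unsatisfiable formula, $\mathrm{OPT}\le(1+17\varepsilon^{1/8})m$, which is smaller for large $n$. The algorithm would therefore decide 3SAT in time $2^{O(N^{1-\xi/2})}$, contradicting the Satisfiability Hypothesis. $\square$
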